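# The EM Algorithm Limits Covariate-dependent Stacking with Fixed-bandwidth Gaussian Bases to a Logarithmic Worst-case Rate

Claude

*Autonomous unpublished manuscript*

**Abstract**

Covariate-dependent stacking (CDST) expands model weights in basis functions and estimates their prior variances by the EM algorithm. This study determines how accurate the resulting predictor can be for Gaussian radial bases of fixed bandwidth. We assume fixed, nondegenerate base predictors, Gaussian noise, initial variances of polynomial size, and between $(\log n)^d$ and $n^{1-\eta}$ well-spread centers, such as $k$-means centers. For $s$-Hölder weights in any dimension $d$, the worst-case in-sample loss of the best EM iterate is of exact order $(\log\log n/\log n)^{2s}$. The lower bound also holds out of sample. For a scalar external covariate, we give a condition under which the algorithm stalls on a fixed weight function. With at least $n^{1/3}$ centers, it yields risk at least of order $n^{-2s/(2s+3)}$ for every bounded weight of exact smoothness $s$, during stretched-exponentially many iterations. It also yields an entire weight function for which polynomially many iterations achieve no polynomial rate.

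**Key words**: EM algorithm; Lower bound; Radial basis function; Stacking; Variance components

## 1 Introduction

When several predictive models are available, combining them is often safer than selecting one. Stacking (Wolpert, 1992; Breiman, 1996) learns the combination from held-out predictions, and later work lets the weights depend on covariates (Sill et al., 2009; Capezza et al., 2021). The CDST of Wakayama and Sugasawa (2024) is a convenient method of this kind. In their implementation, each weight is a constant plus a combination of Gaussian radial basis functions, with a preset bandwidth and $k$-means centers. The coefficients are treated as random effects, and the EM algorithm determines their variances, and hence the ridge penalties.

One line of theory for such methods consists of oracle inequalities and asymptotic optimality (van der Vaart et al., 2006; Hasson et al., 2023; Gao et al., 2026). Wakayama and Sugasawa state an oracle inequality with a remainder of order $n^{-1/2}\log n$. It treats the penalty as given and charges the oracle for it. The natural improvement would be a polynomial remainder for the penalty that the algorithm selects, relative to the best stack in the span of the basis.

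A second line concerns Gaussian kernels of fixed bandwidth. They approximate functions of finite smoothness at a rate that is logarithmic in the norm of the approximant (Smale and Zhou, 2003). A fixed squared exponential prior accordingly learns at a logarithmic rate (van der Vaart and van Zanten, 2011). An exponentially small ridge penalty restores polynomial rates (Dommel and Lakshmanan, 2025). The question for CDST is therefore whether EM finds such a penalty. It is free to do so, since the variances are unbounded and may grow at every iteration.

We show that, in the worst case, it does not. Under the conditions of Section 3.2, Theorem 1 gives the exact worst-case in-sample order $(\log\log n/\log n)^{2s}$ for the best iterate, in every dimension and for any number of base models. With polynomially many centers, a global maximizer of the same likelihood has polynomially small in-sample loss, so the failure is due to the algorithm. Theorem 2 treats individual weight functions of a scalar external covariate. The algorithm stalls at polynomial degree of order $K$ whenever the energy of the weights in a band of degrees above $K$ is at most a small multiple of $K^3/n$.

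The closest results are the logarithmic bounds cited above, which concern a fixed prior or a fixed norm budget. Analyses of estimated scale parameters, such as Szabó et al. (2013) and Hadji and Szabó (2021), study the global maximizer of the marginal likelihood. Variance-component likelihoods are known to have multiple local maxima (Henn and Hodges, 2014), and EM can be trapped in mixture models (Jin et al., 2016). In the other direction, Tew et al. (2023) justify EM for Bayesian ridge regression by proving unimodality for large samples, under an eigenvalue condition on the design. We know of no earlier nonparametric risk bound of the present kind for the EM iterates.

Section 2 reviews the method, and Section 3 states the results. Section 4 applies them to two examples, and Section 5 concludes. The proofs are in the appendices.

## 2 Methodology

### *2.1 Review: Covariate-dependent Stacking*

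Let $f=(f_1,\ldots,f_J)^\top$ be base predictors trained on separate data, which we regard as fixed. The weights depend on a subvector $z\in\mathcal Z=[-1,1]^d$ of the covariate $x$. Fix $h>0$ and put $\phi(z)=\exp\{-|z|^2/(2h^2)\}$. Given centers $c_1,\ldots,c_M$, let $E(z)=(\phi(z-c_m))_{m\le M}$. The stacked predictor is
$$g(x)=\sum_{j=1}^J\{\mu_j+E(z)^\top\gamma_j\}f_j(x).\tag{1}$$

For data $(X_i,Y_i)_{i\le n}$, let $y=(Y_i)$, and let $F$ and $\Phi$ have rows $f(X_i)^\top$ and $E(Z_i)^\top$. Put $W_j=\operatorname{diag}(f_j(X_i))\Phi$ and $W=(W_1,\ldots,W_J)$. The working model is
$$y\mid\gamma\sim N(F\mu+W\gamma,\sigma^2I_n),\qquad \gamma_j\sim N(0,\tau_j^2I_M)\ \text{ independently}.$$
Its parameter is $\Psi=(\mu,\tau_1^2,\ldots,\tau_J^2,\sigma^2)$. The $j$th ridge penalty is $1/\theta_j$, where $\theta_j=\tau_j^2/\sigma^2$.

### *2.2 Computation*

Let $\hat\gamma$ and $S$ be the conditional mean and covariance of $\gamma$ given $y$ under $\Psi$. One step of the EM algorithm (Dempster et al., 1977) is
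$$
\begin{aligned}
\mu'&=(F^\top F)^{-1}F^\top(y-W\hat\gamma),\qquad \tau_j'^2=\frac{|\hat\gamma_j|^2+\operatorname{tr}S_{jj}}M,\\
\sigma'^2&=\frac{|y-W\hat\gamma-F\mu'|^2+\operatorname{tr}(WSW^\top)}n.
\end{aligned}\tag{2}
$$
We write $g_\Psi$ for (1) evaluated at $(\mu,\hat\gamma)$, and $g_r=g_{\Psi_{(r)}}$ for the predictor after $r$ steps. Algorithm 1 of Wakayama and Sugasawa (2024), as printed, omits the trace in the update of $\sigma^2$. Our theorems concern (2), and Appendix C treats the printed version.

## 3 Theoretical Limits

### *3.1 Motivation*

Put $q_j=|\hat\gamma_j|^2/\tau_j^2$ and $\mathrm{df}_j=M-\operatorname{tr}(S_{jj})/\tau_j^2$. Then
$$\tau_j'^2=\tau_j^2\left(1+\frac{q_j-\mathrm{df}_j}M\right).\tag{3}$$
Informally, the basis fits polynomials up to degree $k$ when $\log\tau_j^2$ is of order $k\log k$. The degrees of freedom $\mathrm{df}_j$ count everything fitted so far, whereas $q_j$ responds only to signal near the current degree. A stretch of degrees with little signal therefore stops the algorithm, however much signal lies beyond it.

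### *3.2 Setting*

The observations are independent copies of
$$Y=g_0(X)+\varepsilon,\qquad g_0(x)=\sum_{j=1}^Jw_j(z)f_j(x),$$
where $\varepsilon\sim N(0,\sigma_\varepsilon^2)$ is independent of $X\sim P$ and $\sigma_\varepsilon>0$. With $\|\cdot\|$ the $L^2(P)$ norm, the risk and the in-sample loss are
$$R(g)=\|g-g_0\|^2,\qquad R_n(g)=\frac1n\sum_i\{g(X_i)-g_0(X_i)\}^2.$$

Let $\mathcal P_k$ be the polynomials in $z$ of total degree at most $k$, and let $\mathcal V_k=\{\sum_jp_jf_j:p_j\in\mathcal P_k\}$. The letters $c,C$ denote positive constants that do not depend on $n$, on the iteration or on a degree. "With high probability" means with probability tending to one. Fix $\eta\in(0,1)$ and $a>0$.

**(A1)** $Z$ has a bounded density. The $f_j$ are linearly independent in $L^2(P)$, and $|f_j|\le1$.

**(A2)** $(\log n)^d\le M\le n^{1-\eta}$. The centers lie in $\mathcal Z$ and may depend on $Z_1,\ldots,Z_n$. For some constants $C_0,v_0>0$, with high probability the points of $\mathcal Z$ within $C_0M^{-1/d}$ of a center have volume at least $v_0$.

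**(A3)** The initial value $\sigma^2_{(0)}>0$ is fixed, $\mu_{(0)}$ is fixed or equals the ordinary stacking estimate $(F^\top F)^{-1}F^\top y$, and $n^{-a}\le\tau^2_{j(0)}\le n^a$.

**(A4)** $\operatorname{ess\,sup}|v|\le C^k\|v\|$ for all $k\ge1$ and $v\in\mathcal V_k$.

Let $k_n$ be the least integer $k$ with $k^k\ge n^{a+4}$. Then $k_n\asymp\log n/\log\log n$.

**Remark 1 (Note on assumptions).** Condition (A2) holds for equally spaced centers. It also holds for $k$-means centers whose objective is within a constant factor of the optimum. Condition (A4) holds if $\mathbb E[ff^\top\mid Z]$ is nonsingular with positive probability, as is typical with external covariates. It also holds for polynomial base models when $X$ has a bounded density on a cube, which covers linear models with internal covariates. Appendix A verifies these statements.

### *3.3 Worst-case Rate*

Let $\mathcal H$ be the set of $w=(w_1,\ldots,w_J)$ whose coordinates have $s$-Hölder norm at most $B>0$. The case $s=1$ is that of Lipschitz weights. If $\mu_{(0)}$ is fixed, we require $B>\max_j|\mu_{j(0)}|$.

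**Theorem 1.** *Assume (A1)–(A4), and let $s>0$.*

*(a) There is a sequence $w^{(n)}\in\mathcal H$ under which, with high probability,*
$$\inf_{r\ge0}\ \min\{R(g_r),R_n(g_r)\}\ \ge\ c\left(\frac{\log\log n}{\log n}\right)^{2s}.$$

*(b) With high probability, uniformly over $\mathcal H$, the bound*
$$R_n(g_r)\le C\left(\frac{\log\log n}{\log n}\right)^{2s}$$
*holds for some $r\le n^{a+2}$ and for infinitely many $r$.*

*(c) Suppose also that $M\ge n^\eta$. With high probability, uniformly over $\mathcal H$, there is a parameter $\Psi^*$ such that $R_n(g_\Psi)\le n^{-c}$ whenever the marginal likelihood of $\Psi$ is at least that of $\Psi^*$.*

Part (a) covers every stopping rule. Parts (a) and (b) give the exact worst-case in-sample order of the best iterate, and both bounds pass to the limit when the iterates converge. Part (c) is a crude bound, included to show that the obstacle is local optimization.

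When $M\ge n^\eta$, Lemma 2 below and Jackson's theorem give a predictor of the form (1) with risk $O(M^{-2s/d})$. Hence the EM-tuned method satisfies no oracle inequality over $\mathcal H$ with a polynomial remainder against the unpenalized oracle, whatever the leading constant.

**Remark 2 (Number of bases).** The weights in (a) do not depend on $M$. For the centers of Remark 1, the conclusion holds simultaneously for all $M$ allowed by (A2). Selecting $M$ in that range by cross-validation therefore does not help.

### *3.4 Lower Bound for Individual Weights*

The weights in Theorem 1(a) depend on $n$, and their constant part may depend on the start. We now fix the weights. For $d=1$, let $\pi_0,\pi_1,\ldots$ be the orthonormal polynomials of the law of $Z$, and put
$$\mathcal E_k=\sum_{j=1}^J\sum_{l>k}\langle w_j,\pi_l\rangle^2.$$

**Theorem 2.** *Assume (A1)–(A3) with $d=1$. Suppose that the density of $Z$ is bounded away from zero on $[-1,1]$, that $A=\mathbb E[ff^\top\mid Z]$ does not depend on $Z$, and that $w$ is bounded. There is $\epsilon>0$ with the following property. If integers $K=K_n$ satisfy*
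$$k_n\le K\le\min(n^{1/3},\epsilon M),\qquad \mathcal E_K-\mathcal E_{224K}\le\frac{\epsilon K^3}n,\tag{4}$$
*then, with high probability,*
$$\min_{r\le K^K}R(g_r)\ge c\,\mathcal E_{224K}-Cn^{-2}.$$

The condition on $A$ holds when the base models use only covariates independent of $Z$. If $\mathcal E_k\asymp k^{-2s}$, we may take $K$ to be a large multiple of $n^{1/(2s+3)}$, which gives the following bound.

**Corollary 1.** *In the setting of Theorem 2, let $M\ge n^{1/3}$. For every bounded $w$ with $\mathcal E_k\asymp k^{-2s}$, $s>0$, with high probability*
$$R(g_r)\ge c\,n^{-2s/(2s+3)}\qquad\text{for all }r\le\exp(n^{1/(2s+3)}).$$

This is the classical minimax rate for three covariates (Stone, 1982), although the weights depend on only one.

## 4 Examples

We work in the setting of Theorem 2, with $J=2$ and $w_2=1-w_1$. As a benchmark, consider the series estimator with coefficients $n^{-1}A^{-1}\sum_if(X_i)Y_i\pi_l(Z_i)$ for $l\le k$, which uses the law of the covariates. The coefficients are unbiased with variance $O(1/n)$, so the expected risk is $O(\mathcal E_k+k/n)$.

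### *Case 1: A Threshold Weight*

Let $w_1(z)=\mathbb I_{\{z<0\}}$, so that each base model is correct on one half of the domain. The normalized Legendre coefficients of $w_1$ have order $1/l$ for odd $l$ and vanish for even $l>0$. Since the density is bounded above and below, $\mathcal E_k\asymp1/k$. For $M\ge n^{1/3}$, Corollary 1 gives risk at least $cn^{-1/4}$ during the first $\exp(n^{1/4})$ iterations. The benchmark attains $n^{-1/2}$.

### *Case 2: Smooth Weights with Missing Degrees*

Let $N_i=225^i$ and $w_1=\frac12+\sum_{i\ge1}b_i\pi_{N_i}$. Take $K$ to be the least $N_i\ge k_n$. The energy in (4) is zero, and $\mathcal E_{224K}\ge b_{i+1}^2$. Also $K^K\ge n^{a+4}$, and $a$ may be increased at will. The following bounds therefore hold for any polynomial number of iterations.

First let $b_i=N_i^{-4}$. We have $\|\pi_k\|_\infty\le Ck$, so Markov's polynomial inequality gives $\|\pi_k'\|_\infty\le Ck^3$. Thus $w_1$ is a fixed Lipschitz function, and the risk is at least $c(\log\log n/\log n)^8$.

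Next let $b_i=\exp(-N_i\sqrt{\log N_i})$. Since $|\pi_k(\zeta)|\le\{C(1+|\zeta|)\}^k$ for complex $\zeta$, the weight is an entire function. The benchmark with $k\asymp\log n$ has risk $O(\log n/n)$. The risk of EM is at least
$$\exp\left(-\frac{C\log n}{\sqrt{\log\log n}}\right)=n^{-o(1)}.$$

## 5 Concluding Remarks

For fixed-bandwidth Gaussian bases, estimating the variances by EM leaves a logarithmic worst-case rate. Agreement among runs from different moderate starting values does not rule this out, since the weights of Case 2 defeat every start allowed by (A3).

The results are asymptotic, and they do not contradict the good performance reported for CDST with 10 or 100 bases. They do not cover estimated bandwidths or spline bases. Our upper bound concerns the in-sample loss only, and we have not proved that the exponent in Corollary 1 is attained. Extending Theorem 2 to $d\ge2$ is another open question.

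## Appendix A: Gaussian Bases and Polynomials

We identify a function with its vector of values at the sample points, and write $|\cdot|$ for the Euclidean norm. We work on the event in (A2) and take $n$ large. Three known facts are used for $p\in\mathcal P_k$, $k\ge1$.

**(F1)** For measurable $G\subset\mathcal Z$ of positive volume, $\|p\|_\infty\le(4d2^d/\operatorname{vol}G)^k\sup_G|p|$ (Brudnyi and Ganzburg, 1973).

**(F2)** If $p\not\equiv0$ and $k\delta\le1$, the $\delta$-neighborhood of $\{p=0\}\cap\mathcal Z$ has volume at most $Ck\delta$ (Wongkew, 1993).

**(F3)** The absolute values of the monomial coefficients of $p$ sum to at most $C^k\|p\|_\infty$. This follows from the tensor Chebyshev expansion.

By (F1), the set $\{|p|<C^{-k}\|p\|_\infty\}$ has arbitrarily small volume when $C$ is large. The density of $Z$ is bounded, so every event $H$ of positive probability satisfies
$$\mathbb E[p(Z)^2\mathbb I_H]\ge C_H^{-k}\|p\|_\infty^2.\tag{5}$$

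*Proof of Remark 1.* For the first claim about (A4), apply (5) to each $p_j$, on an event where the smallest eigenvalue of $\mathbb E[ff^\top\mid Z]$ is bounded below. For the second, apply the analogue of (5) to polynomials in $x$.

Equally spaced centers clearly satisfy (A2). Comparison with them shows that the optimal mean squared distance to a center is at most $CM^{-2/d}$. So, for the $k$-means centers, half the sample lies within $CM^{-1/d}$ of a center. Divide $\mathcal Z$ into $\lceil M^{1/d}\rceil^d$ equal cubes. By Chernoff's bound, each contains at most $Cn/M$ observations, except with probability $Cn\exp(-cn^\eta)$. That half of the sample therefore meets at least $cM$ cubes, which gives (A2). ∎

The next lemma is an averaged form of the discrete Remez inequality of Yomdin (2011).

**Lemma 1.** *If $1\le k\le cM^{1/d}$ and $p\in\mathcal P_k$, then $\|p\|_\infty\le C^kM^{-1}\sum_m|p(c_m)|$.*

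*Proof.* We may assume that $p$ is not constant. Put $\delta=C_0M^{-1/d}$ and $H=C_1M^{-1}\sum_m|p(c_m)|$. At most $M/C_1$ centers have $|p|>H$. For large $C_1$, their $\delta$-neighborhoods have total volume at most $v_0/4$.

A point of $\mathcal Z$ within $\delta$ of any other center either has $|p|\le H$ or lies within $\delta$ of $\{p^2=H^2\}\cap\mathcal Z$. By (F2), points of the second kind have volume at most $v_0/4$ when $c$ is small. Thus $\operatorname{vol}\{|p|\le H\}\ge v_0/2$, and (F1) applies. ∎

**Lemma 2.** *Let $k$ be large. In (b)–(d), also let $k\le c_0M^{1/d}$ for a small constant $c_0$.*

*(a) Each basis function is within $k^{-k}$ of $\mathcal P_{4k}$ in the supremum norm.*

*(b) For $p\in\mathcal P_k$ with $\|p\|_\infty\le1$, there is $\gamma$ with $|\gamma|\le(Ck)^k/\sqrt M$ and $\|E^\top\gamma-\phi p\|_\infty\le k^{-k}$.*

*(c) For the same $p$, there is $\gamma$ with $|\gamma|\le k^{6k}/\sqrt M$ and $\|E^\top\gamma-p\|_\infty\le k^{-k}$.*

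*(d) Suppose that $|b_i|\le1$ and $\sum_ib_i^2p(Z_i)^2\ge nC^{-k}\|p\|_\infty^2$ on $\mathcal P_k$. Then $\operatorname{diag}(b)\Phi$ has at least $\dim\mathcal P_k$ singular values of size at least $\sqrt{nM}(C'k)^{-k}$.*

*Proof.* (a) Expand $e^{-u}$ to order $2k$ in $u=|z-c_m|^2/(2h^2)$. The remainder is at most $C^k/(2k)!$.

(b) Write $p=\sum_\alpha p_\alpha z^\alpha$. For $v=\sum_\alpha v_\alpha c^\alpha\in\mathcal P_{3k}$, define
$$T(v)=\sum_{|\alpha|\le k}v_\alpha p_\alpha\,\alpha!\,h^{2|\alpha|}.$$
By (F3) and Lemma 1, $|T(v)|\le(Ck)^kM^{-1}\sum_m|v(c_m)|$. The Hahn–Banach theorem gives numbers $a_m$ with $|a_m|\le(Ck)^k/M$ and $T(v)=\sum_ma_mv(c_m)$.

Take $v$ to be the Taylor polynomial of degree $3k$ of $c\mapsto e^{z^\top c/h^2}$. Then $T(v)=p(z)$, so
$$\Big|\sum_ma_me^{z^\top c_m/h^2}-p(z)\Big|\le\frac{(Ck)^k}{(3k)!}\le k^{-k}.$$
Since $\phi(z-c)=\phi(z)\phi(c)e^{z^\top c/h^2}$, the choice $\gamma_m=a_m/\phi(c_m)$ works.

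(c) Let $v$ be the Taylor polynomial of $1/\phi$ of degree $4k$. Then $\|v\|_\infty\le C$ and $\|\phi v-1\|_\infty\le C^k/(2k)!$. Apply (b) to $pv\in\mathcal P_{5k}$.

(d) Let $\|p\|_\infty=1$ and $u=(b_i\phi(Z_i)p(Z_i))_i$, so that $|u|\ge\sqrt nC^{-k}$. Put $D=\operatorname{diag}(b)\Phi$. The vector $\gamma$ from (b) satisfies $|D\gamma-u|\le|u|/2$. Hence $|D^\top u||\gamma|\ge|u|^2/2$, and $|D^\top u|\ge\sqrt{nM}(C'k)^{-k}|u|$. The multiples of these vectors $u$ form a space of dimension $\dim\mathcal P_k$. ∎

Put $\Sigma=I+\sum_j\theta_jW_jW_j^\top$ and $\Lambda=\log\det\Sigma$.

**Lemma 3.** *Let $k\ge k_n$. If $|\gamma|^2\le Cnk^k$, then $E^\top\gamma$ is uniformly within $C'/n$ of $\mathcal P_{4k}$. If $\max_j\theta_j\le k^k$, then $\Lambda\le Ck^{d+1}\log k$.*

*Proof.* By Lemma 2(a), the distance is at most $\sqrt M|\gamma|k^{-k}\le C'/n$.

Let $\Pi$ be the projection onto $\mathcal V_{4k}$ in $\mathbb R^n$. The eigenvalues of $\Sigma-I$ beyond the first $\dim\mathcal V_{4k}\le Ck^d$ sum to at most
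$$\operatorname{tr}\{(I-\Pi)(\Sigma-I)\}\le JnMk^{-k}\le1.$$
Every eigenvalue is at most $JnMk^k\le k^{2k}$. ∎

**Lemma 4.** *Let $\mathcal V\subset L^2(P)$ have a finite orthonormal basis $(v_l)$. Put $\mathcal K=\sum_lv_l^2$, and suppose that $\mathbb E\mathcal K^2=o(n)$. With high probability,*
$$n\|v\|^2/2\le|v|^2\le2n\|v\|^2\qquad(v\in\mathcal V).\tag{6}$$
*If $g\perp\mathcal V$ in $L^2(P)$ and $\Pi$ projects onto $\mathcal V$ in $\mathbb R^n$, then $|\Pi g|^2=O_P(\mathbb E[g^2\mathcal K])$.*

*Proof.* The empirical Gram matrix $G$ satisfies $\mathbb E\|G-I\|_F^2\le\mathbb E\mathcal K^2/n$, which gives (6). On that event, $|\Pi g|^2\le2n^{-1}\sum_l(v_l^\top g)^2$. The right side has expectation $2\mathbb E[g^2\mathcal K]$. ∎

## Appendix B: Proofs

### *B.1 Basic Properties of the Iterates*

Let $\nu=F\mu$ and $e=y-g_\Psi=\Sigma^{-1}(y-\nu)$. Then $\hat\gamma_j=\theta_jW_j^\top e$, and
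$$|e|^2+\sigma^2\sum_jq_j=\min_\gamma\Big\{|y-\nu-W\gamma|^2+\sum_j|\gamma_j|^2/\theta_j\Big\}.\tag{7}$$
Up to a constant, minus twice the log marginal likelihood is
$$\ell(\Psi)=n\log\sigma^2+\frac{|e|^2}{\sigma^2}+\sum_jq_j+\Lambda\ \ge\ n\log\frac{|e|^2}n+n+\Lambda.\tag{8}$$
Also $\operatorname{tr}(WSW^\top)/\sigma^2=\sum_j\mathrm{df}_j=\operatorname{tr}(I-\Sigma^{-1})\le\Lambda$.

The step (2) minimizes over $\Psi'$ the usual EM surrogate
$$
\begin{aligned}
\mathcal F(\Psi')={}&n\log\sigma'^2+\frac{|y-F\mu'-W\hat\gamma|^2+\sigma^2\sum_j\mathrm{df}_j}{\sigma'^2}+\Lambda\\
&+\sum_j\Big\{M\log\frac{\tau_j'^2}{\tau_j^2}+\frac{\tau_j^2}{\tau_j'^2}(M+q_j-\mathrm{df}_j)-M\Big\},
\end{aligned}
$$
where unprimed quantities are evaluated at $\Psi$. It satisfies $\mathcal F\ge\ell$, with equality at $\Psi$. Let $\Pi_F$ project onto the columns of $F$, and put $\varphi(x)=x-1-\log x$. It follows that
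$$\ell(\Psi)-\ell(\Psi')\ge\frac{|\Pi_Fe|^2}{\sigma^2}+M\sum_j\varphi(\tau_j'^2/\tau_j^2).\tag{9}$$

With high probability, $F^\top F\succeq cnI$ and $|y|^2\le Cn$. Given the covariates, the squared distance from $y$ to the column space of $(F,W)$ is $\sigma_\varepsilon^2$ times a noncentral chi-square variable with at least $n/2$ degrees of freedom. It is therefore at least $cn$, except with probability $e^{-cn}$. We work on these events from now on.

The distance bound gives $\sigma^2_{(r)}\ge c$. By (A3), $\Lambda\le CM\log n$ at the start, so $\ell(\Psi_{(r)})\le\ell(\Psi_{(0)})\le Cn$. Hence every iterate satisfies
$$c\le\sigma^2\le C,\qquad |e|^2+\sum_jq_j\le Cn,\qquad|\ell|\le Cn.\tag{10}$$

Finally, $\nu'=\nu+\Pi_Fe$, and
$$|\nu'|^2-|\nu|^2=2e^\top\nu+|\Pi_Fe|^2,\qquad e^\top\nu=(y-\nu)^\top\Sigma^{-1}\nu\le|y|^2/4.\tag{11}$$
In particular, $|\mu_{(r)}|^2\le C(r+1)$.

### *B.2 Proof of Theorem 1(a)*

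Let $K=\Gamma k_n$, where the integer $\Gamma$ is chosen in Step 3.

*Step 1: the weights.* Choose $\kappa>0$ such that $P(|f_j|\ge\kappa)\ge2\kappa$ for all $j$. Divide $\mathcal Z$ into $b^d$ equal cubes. In each cube place a rescaled copy $\psi_i$ of one smooth bump, with values in $[0,1]$ and support inside the cube. Choose the bump to equal one on so large a proportion of its cube that
$$\sum_iP\{|f_1(X)|\ge\kappa,\ \psi_i(Z)=1\}\ge\kappa.$$
Each term is at most $Cb^{-d}$. Hence at least $cb^d$ bumps satisfy $\|\psi_if_1\|^2\ge cb^{-d}$. Keep these bumps, and take $b\asymp K$ large enough that their number $N$ is at least $2\dim\mathcal V_{8K}$.

We use the extreme-point argument from the theory of widths (Pinkus, 1985). Let $\xi$ be an extreme point of the polytope
$$\Big\{\xi\in[-1,1]^N:\ \sum_i\xi_i\psi_if_1\perp\mathcal V_{8K}\Big\}.$$
At most $\dim\mathcal V_{8K}$ of its coordinates lie in $(-1,1)$. Thus $u=c'b^{-s}\sum_i\xi_i\psi_i$ satisfies
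$$uf_1\perp\mathcal V_{8K},\qquad\|uf_1\|^2\ge cK^{-2s},\qquad\|u\|_\infty\le CK^{-s}.\tag{12}$$

Let $\mu^\circ=\mu_{(0)}$ if the start is fixed, and $\mu^\circ=0$ otherwise. For small $c'$, the weight $w^{(n)}=\mu^\circ+(u,0,\ldots,0)$ belongs to $\mathcal H$. Put $\tilde y=y-F\mu^\circ=uf_1+\varepsilon$. The distance bound of Section B.1 gives $|\tilde y|^2\ge cn$.

*Step 2: the signal is invisible at moderate variances.* By (A4), the function $\mathcal K$ of $\mathcal V_{8K}$ is at most $C^K=n^{o(1)}$. Lemma 4 and a chi-square bound show that, with high probability, (6) holds on $\mathcal V_{8K}$ and
$$|\Pi(uf_1)|^2\le K^d,\qquad|\Pi\tilde y|^2\le CK^d.$$

Consider an iterate with $\max_j\theta_j\le(2K)^{2K}$. By (10), $|\hat\gamma_j|^2\le Cn\theta_j$. Lemma 3 then places $g_r$ uniformly within $C/n$ of $\mathcal V_{8K}$. Consequently,
$$|e|^2\ge|\tilde y|^2-CK^d.\tag{13}$$

*Step 3: the variances stay moderate.* Put $\ell_\circ=n\log(|\tilde y|^2/n)+n$. At the start, $\max_j\theta_j\le k_n^{k_n}$, and (7) is at most $|y-F\mu_{(0)}|^2\le|\tilde y|^2$. Together with (13), this gives $\sum_jq_j\le CK^d$. Evaluate the first surrogate at the initial $\mu$ and $\tau$, with $\sigma'^2=|\tilde y|^2/n$. Lemma 3 yields
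$$\ell(\Psi_{(1)})\le\ell_\circ+C_1k_n^{d+1}\log k_n+CK^d,\tag{14}$$
where $C_1$ does not depend on $\Gamma$.

Suppose that $r\ge1$ is the first iteration with $\theta_j>K^K$ for some $j$. By (3) and (10), one step multiplies each $\theta_j$ by at most $Cn$. So (13) holds at iteration $r$.

By (5) and (6), Lemma 2(d) applies to $W_j$ with $k=\lfloor K/4\rfloor=o(M^{1/d})$. Thus $\Sigma$ has at least $\dim\mathcal P_k$ eigenvalues exceeding $K^K(Ck)^{-2k}\ge K^{K/3}$. From (8) and (13),
$$\ell(\Psi_{(r)})\ge\ell_\circ-CK^d+c_1K^{d+1}\log K,$$
where $c_1$ depends only on $d$. Choose $\Gamma$ with $c_1\Gamma^{d+1}>2C_1$. For large $n$, this contradicts (14) and the monotonicity of $\ell$.

Every $g_r$ is therefore uniformly within $C/n$ of $\mathcal V_{8K}$, and (12) gives $R(g_r)\ge cK^{-2s}$. Chebyshev's inequality gives $|uf_1|^2\ge cnK^{-2s}$ with high probability. Since $|\Pi(uf_1)|^2\le K^d$, the same lower bound holds for $R_n(g_r)$. ∎

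The only events above that depend on $M$ are (A2) and the distance bound of Section B.1. A union bound over $M$ proves Remark 2.

### *B.3 Proof of Theorem 1(b) and (c)*

For large $k\le c_0M^{1/d}$, Jackson's theorem and Lemma 2(c) give $\tilde g=\sum_jf_jE^\top\tilde\gamma_j$ with
$$\|\tilde g-g_0\|_\infty\le Ck^{-s},\qquad|\tilde\gamma_j|\le Ck^{6k}/\sqrt M.\tag{15}$$
With high probability, the projection of $\varepsilon$ onto the columns of $(F,W,g_0)$ has squared norm at most $CM$. Expanding the squares then shows that, for every $\Psi$ and $\Delta\ge0$,
$$|e|^2\le|y-\tilde g|^2+\Delta\quad\Longrightarrow\quad R_n(g_\Psi)\le C\{k^{-2s}+(M+\Delta)/n\}.\tag{16}$$

*Part (b).* Fix an integer $T\ge n^{a+2}$ and consider the iterations $r<T$. Call an iteration *steep for $j$* if $|W_j^\top e|^2\ge M\sigma^4n^{5/4}$. We first count the steep iterations.

We have $S_{jj}\succeq(W_j^\top W_j/\sigma^2+I/\tau_j^2)^{-1}$ and $\operatorname{tr}W_j^\top W_j\le nM$. Jensen's inequality gives $\operatorname{tr}S_{jj}/M\ge(\tau_j^{-2}+Cn)^{-1}$. Hence, at every iteration,
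$$\tau_j'^{-2}\le\tau_j^{-2}+Cn,\qquad\mathrm{df}_j/M\le Cn\tau_j^2.$$
At an iteration steep for $j$, we have $q_j/M\ge\tau_j^2n^{5/4}$. So $\tau_j'^2\ge\tau_j^2(1+\tau_j^2n^{5/4}/2)$, and there are two cases.

- If $\tau_j^2n^{5/4}\ge2$, the variance at least doubles. By (9) and (10), this happens at most $Cn$ times.
- Otherwise $\tau_j^{-2}$ falls by at least $n^{5/4}/4$. This happens at most $4n^{-5/4}(n^a+CnT)$ times.

Thus at most $CTn^{-1/4}$ iterations are steep for some $j$.

Next, (9) and (10) give $\sum_r|\Pi_Fe_r|^2\le Cn$. Summing (11) gives $\sum_{r<T}e_r^\top\nu_r\ge-Cn$, and each term is at most $Cn$. Therefore at least $cTn^{-1/8}$ iterations have $e^\top\nu\ge-n^{7/8}$. For large $n$, at least half of these are not steep for any $j$.

Take such an iteration. Let $k$ be the largest integer with $k^{6k}\le n^{1/4}$, so that $k\asymp k_n$. By (15), $|e^\top\tilde g|\le Cn^{7/8}$. Also
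$$e^\top g_r=e^\top\nu+\sum_j\theta_j|W_j^\top e|^2\ge-n^{7/8}.$$
Consequently,
$$|y-\tilde g|^2\ge|e|^2+2e^\top(g_r-\tilde g)\ge|e|^2-Cn^{7/8},$$
and (16) gives the bound. Taking $T=\lceil n^{a+2}\rceil$, and then letting $T\to\infty$, proves both assertions.

*Part (c).* Take $k=\lfloor n^{\eta/(2d)}\rfloor$. Define $\Psi^*$ by $\mu=0$, $\theta_j=k^{12k}$ and $n\sigma^2=|y-\tilde g|^2+1$. By (15), the value of (7) is at most $n\sigma^2$. Also $\Lambda\le CMk\log n\le n^{1-\eta/3}$. If $\ell(\Psi)\le\ell(\Psi^*)$, then (8) gives $|e|^2\le|y-\tilde g|^2+Cn^{1-\eta/3}$ at $\Psi$. Now apply (16). ∎

### *B.4 Proof of Theorem 2*

Put $L=8K$ and $N=28L=224K$. We construct a level that no $\tau_j^2$ can cross. The constants below do not depend on $\epsilon$ once it is small.

*Step 1: sampling and singular values.* Let $\mathcal K=\sum_{k\le N}\pi_k^2$. Since $\mathcal K(z)=\sup_{p\in\mathcal P_N}p(z)^2/\|p\|^2$, it is comparable to its Legendre counterpart. The standard bounds for Legendre polynomials (Szegő, 1975, Theorem 7.3.3) give
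$$\mathcal K(z)\le CK\min\{K,(1-z^2)^{-1/2}\},\qquad\mathbb E\mathcal K^2\le CK^2\log K.$$
The matrix $A$ is nonsingular by (A1), and the functions $\pi_k(A^{-1/2}f)_j$ form an orthonormal basis of $\mathcal V_N$. So Lemma 4 applies to both $\mathcal P_N$ and $\mathcal V_N$. With high probability,
$$\Big|\sum_jp_jf_j\Big|^2\asymp\sum_j|p_j|^2\asymp n\sum_j\|p_j\|^2\qquad(p_j\in\mathcal P_N).\tag{17}$$

Let $\Phi=\sum_{l\le M}s_lu_lv_l^\top$ be a singular value decomposition with $s_1\ge s_2\ge\cdots$, and put $t_l=\log(nM/s_l^2)$. Truncating the series of $e^{zc/h^2}$ after $l-1$ terms gives $s_l\le\sqrt{nM}(C/l)^l$. Lemma 2(d), with $b_i=1$, gives a lower bound of the same form. Hence
$$t_l=2l\log l+O(l)\qquad(L\le l\le4L).\tag{18}$$
Each of $t_{2L}-t_L$, $t_{3L}-t_{2L}$ and $t_{4L}-t_{3L}$ is therefore at least $2L\log L-CL$.

Let $\Pi$ project onto $\mathcal P_N$ in $\mathbb R^n$. Lemma 2(a) with $k=7L$, applied to $u_l=\Phi v_l/s_l$, gives
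$$|(I-\Pi)u_l|\le(7L)^{-7L}e^{t_{4L}/2}\le n^{-4}\qquad(l\le4L).\tag{19}$$
For $l>L$ we have $s_l\le\sqrt{nM}K^{-7K}$, so Lemma 2(c) gives
$$|u_l^\top p|\le2\sqrt nK^{-K}\|p\|_\infty\qquad(l>L,\ p\in\mathcal P_K).\tag{20}$$

*Step 2: the energy in the band $L<l\le4L$.* Write $w=w^{\rm lo}+w^{\rm mid}+w^{\rm hi}$ for the components of degrees $[0,K]$, $(K,N]$ and $(N,\infty)$. Put $D_i=f(X_i)f(X_i)^\top-A$, and define
$$
\begin{aligned}
\omega_l=1&+\Big|\sum_iu_{li}(w^{\rm mid}+w^{\rm hi})(Z_i)\Big|^2+\Big|\sum_iu_{li}\{D_iw(Z_i)+f(X_i)\varepsilon_i\}\Big|^2\\
&+\sum_{k\le N}\Big\|\sum_iu_{li}\pi_k(Z_i)D_i\Big\|_F^2.
\end{aligned}
$$
These numbers do not depend on the iteration. We bound their sum over the band term by term.

- By Bessel's inequality, (17) and (4), $w^{\rm mid}$ contributes at most $C\epsilon K^3$.
- By (19), Lemma 4 and $\mathcal K\le CK^2$, $w^{\rm hi}$ contributes $O_P(K^2)$.
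- Given all the $Z_i$, the vectors $u_l$ are fixed, and the pairs $(D_i,f(X_i)\varepsilon_i)$ are independent and centered. So the third term contributes $O_P(K)$.
- By (19) and (6), $\sum_{l\le4L}u_{li}^2\le2\Pi_{ii}+n^{-1}\le C\mathcal K(Z_i)/n$. So the last term contributes at most $Cn^{-1}\sum_i\mathcal K(Z_i)^2=O_P(K^2\log K)$ in conditional expectation.

Since $K\to\infty$, with high probability
$$\Omega:=\sum_{L<l\le4L}\omega_l\le C\epsilon K^3.$$

*Step 3: choice of the level.* Let $Q(t)=\sum_{L<l\le4L}\omega_le^{-|t-t_l|}$, so that $\int_{\mathbb R}Q=2\Omega$. Between consecutive points $t_l$ we have $Q''=Q$. If such an interval has length $\Delta_l$ and midpoint $\bar t_l$, the integral of $Q$ over it is $2Q(\bar t_l)\sinh(\Delta_l/2)$.

Let $t^*$ minimize $Q$ on $[t_{2L},t_{3L}]$, which consists of $L$ such intervals. By the convexity of $\sinh$ on $[0,\infty)$ and (18),
$$\Omega\ge Q(t^*)\,L\sinh\Big(\frac{t_{3L}-t_{2L}}{2L}\Big)\ge cL^2Q(t^*).$$
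Therefore
$$Q(t^*)\le C\epsilon K.\tag{21}$$

Put $\lambda_j=nM\tau_j^2e^{-t^*}$. Initially all $\lambda_j\le1$, because $e^{t^*}\ge K^K\ge n^{a+4}$. Suppose that all $\lambda_j\le1$ at an iteration $r\le K^K$. Then $\max_j(\theta_j,\tau_j^2)\le(7L)^{7L}$ by (18). By Lemma 3, the fitted weights $\hat w_j=\mu_j+E^\top\hat\gamma_j$ are uniformly within $C/n$ of polynomials $\hat p_j\in\mathcal P_N$. Since $|g_r|=|y-e|\le C\sqrt n$, (17) gives $\sum_j\|\hat p_j\|^2\le C$. Also $|\mu|^2\le CK^K$ by (11).

*Step 4: an upper bound on $q_j$.* Define vectors in $\mathbb R^J$ by
$$\zeta_l=\sum_iu_{li}f(X_i)e_i,\qquad\beta_l=(u_l^\top\Phi\hat\gamma_j)_{j\le J}.$$
Put $x_{jl}=\theta_js_l^2=\lambda_je^{t^*-t_l}/\sigma^2$. The identity $\hat\gamma_j=\theta_jW_j^\top e$ gives
$$\beta_{jl}=x_{jl}\zeta_{jl},\qquad\sigma^2q_j=\sum_lx_{jl}\zeta_{jl}^2.$$
Since $\lambda_j\le1$, each term satisfies
$$\lambda_jx_{jl}\zeta_{jl}^2\le C\min\{e^{t^*-t_l}\zeta_{jl}^2,\ e^{t_l-t^*}\beta_{jl}^2\}.\tag{22}$$

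We have $\sum_l\zeta_{jl}^2\le|e|^2\le Cn$ and $\sum_l\beta_{jl}^2=|\hat w_j-\mu_j|^2\le CnK^K$. Outside the band, $|t^*-t_l|\ge8K\log K$. So the terms (22) outside the band sum to $o(1)$.

Inside the band, substitute $e_i=f(X_i)^\top(w-\hat w)(Z_i)+\varepsilon_i$ to obtain
$$
\zeta_l+A\beta_l=A\sum_iu_{li}\{w(Z_i)-\mu\}+\sum_iu_{li}\{D_iw(Z_i)+f(X_i)\varepsilon_i\}-\sum_iu_{li}D_i\hat w(Z_i).
$$
The polynomial $w^{\rm lo}-\mu$ has supremum norm at most $CK^{K/2}$, so by (20) it contributes $O(1)$ to the first sum. In the last sum, replace $\hat w$ by $\hat p$ at a cost $O(1)$, expand $\hat p$ in the $\pi_k$, and apply the Cauchy–Schwarz inequality. This gives $|\zeta_l+A\beta_l|^2\le C\omega_l$.

Because $\zeta_l^\top\beta_l\ge0$,
$$|A^{-1/2}\zeta_l|^2+|A^{1/2}\beta_l|^2\le|A^{-1/2}(\zeta_l+A\beta_l)|^2\le C\omega_l.$$
Thus (22) is at most $C\omega_le^{-|t^*-t_l|}$ inside the band. By (21), for small $\epsilon$,
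$$\lambda_jq_j\le CQ(t^*)+o(1)\le K.\tag{23}$$

*Step 5: a lower bound on $\mathrm{df}_j$.* Suppose that $\lambda_j\ge1/2$. We have
$$\mathrm{df}_j=\sum_{l\le M}\Big(1-\frac{v_l^\top S_{jj}v_l}{\tau_j^2}\Big),$$
and every term is nonnegative. Moreover, $v_l^\top S_{jj}v_l$ is the maximum of $(v_l^\top\gamma_j)^2$ subject to
$$|W\gamma|^2/\sigma^2+\sum_{j'}|\gamma_{j'}|^2/\tau_{j'}^2\le1.$$
For such $\gamma$, Lemma 3 and (17) give $|\Phi\gamma_j|^2\le C$. Hence, for $l\le L$,
$$v_l^\top S_{jj}v_l\le C/s_l^2\le C\tau_j^2e^{t_l-t^*}\le\tau_j^2/2.$$
It follows that $\mathrm{df}_j\ge L/2=4K$.

*Step 6: conclusion.* By (3) and (23),
$$\lambda_j'\le\lambda_j+(K-\lambda_j\mathrm{df}_j)/M.$$
If $\lambda_j\ge1/2$, the right side is less than $\lambda_j$. If $\lambda_j<1/2$, it is at most $1/2+\epsilon\le1$.

By induction, all $\lambda_j\le1$ for $r\le K^K$. Each fitted weight is then within $C/n$ of $\mathcal P_N$, and
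$$R(g_r)\ge\lambda_{\min}(A)\sum_j\|\hat w_j-w_j\|^2\ge c\,\mathcal E_N-Cn^{-2}.\qquad∎$$

## Appendix C: The Algorithm without the Trace Term

Suppose that $\operatorname{tr}(WSW^\top)$ is omitted from (2). We show that the lower bounds of Theorems 1(a) and 2 remain valid for $r\le\sqrt n$.

We still have $\sigma'^2\ge c$. While (10) holds, the surrogate at the new point exceeds its minimum by
$$n\varphi\Big(1+\frac{\sigma^2\sum_j\mathrm{df}_j}{n\sigma'^2}\Big)\le\frac{C\Lambda^2}n.$$
In both proofs, Lemma 3 gives $\Lambda\le CK^{d+1}\log K$ until the level is first crossed.

In Section B.2, the excess accumulated over $\sqrt n$ steps is thus $o(1)$, which affects neither (10) nor the contradiction in Step 3. In Section B.4, it is $O(n^{5/6}\log^2n)=o(n)$, and monotonicity is used there only to obtain (10). Both arguments therefore go through by induction on $r$.
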